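# How Early Can Factor-Augmented SGD Be Frozen?

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor-augmented SGD (FSGD) trains a model on $k$ latent factors extracted from $d$ covariates by online PCA. Its error bound has a floor of order $d^{-1/2}$. The existing guarantee reaches this floor only if the representation sees at least order $d$ samples before it is frozen. We determine exactly how far this number can be reduced. Suppose the factors have a bounded density, and a linear map is learned from $n=k+r$ samples with $\max\{k,r\}\ge4$. Its minimax $L^q$ error is $d^{-\min\{1,\kappa/q\}/2}$ up to logarithms, where
$$\kappa=\min\Big\{\frac r2,\ \Big(\binom r2-k\Big)_+\Big\}.$$
Up to logarithms, the floor is attainable if and only if $r\ge2q$ and $\binom r2\ge k+q$. For large $k$ this is about $k+\sqrt{2k}$ samples, regardless of $d$. With one sample fewer, every linear map has a polynomially larger error. By comparison, orthonormal projections need order $\sqrt d$ samples, and order $\log d$ is optimal when the factors need not have a density. The main tool is a sharp quantitative form of generic identifiability in factor analysis.

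## 1 Introduction

Stochastic gradient descent (SGD; Robbins and Monro, 1951) is often run on a low-dimensional representation of high-dimensional data. Li, Han and Yu (2026), henceforth LHY, analyze this practice under a latent factor model. Their method, FSGD, estimates the factor space by Oja's algorithm (Oja, 1982) while running SGD on the projected data. Each update of the projection moves the target of SGD, and this limits their bound to $d^{-1/2}+t^{-1/3}$ after $t$ steps, up to logarithms.

Their remedy is to freeze the projection after $t_1$ steps. This stops the target from moving but leaves a permanent error $t_1^{-1/2}+d^{-1/2}$ in the bound (LHY, Corollary 3.9). That guarantee reaches the floor only when $t_1\gtrsim d$.

Two difficulties stand in the way of freezing much earlier. First, a few samples cannot locate the factor space, so any projection learned from them shrinks the factors. Second, undoing the shrinkage requires separating signal from noise in the length of each sample. The sub-Gaussian model of LHY allows the noise level to vary between samples, so this separation may be ambiguous. This leads to the following question:

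> *How many samples must the representation see before it can be frozen with no loss in the convergence rate?*

We answer this question exactly. The contributions are as follows.

1. **The minimax rate for a fixed warm-up.** Theorem 3.2 gives matching upper and lower exponents. Corollary 3.4 identifies the smallest sufficient warm-up for every $k\ge1$ and $q\ge2$, and shows that nonlinear maps can save at most one sample. Corollary 3.7 transfers both bounds to the SGD iterates.

2. **A sharp stability theorem for factor analysis.** Proposition 3.1 bounds the volume of the matrices $F$ for which the off-diagonal entries of $FF^\top$ determine its diagonal poorly. The bound covers both nearby and distant competing solutions, and its exponent is optimal.

3. **The cost of orthonormality and of atoms.** Orthonormal projections need $\Theta(\sqrt d)$ samples (Proposition 2.2). General linear maps need $\Theta(\log d)$ samples if the density assumption is dropped (Proposition 3.5).

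### 1.1 Related Works

**Factor Scores from Few Samples.** Factor estimation with a fixed sample size goes back to Connor and Korajczyk (1986); see also Bai (2003) and Bernstein et al. (2026). Lee, Zou and Wright (2010) describe the shrinkage of out-of-sample principal component scores. Jung (2022) corrects it at a fixed sample size when the noise energy concentrates. Fan and Liao (2022) show that an inconsistent projection can recover factors up to an invertible matrix, and Fan and Gu (2024) learn such a projection from logarithmically many samples. The theory of FSGD requires recovery up to a rotation.

Closest to our setting, Fortin, Gagliardini and Scaillet (2023) apply classical factor analysis to the Gram matrix of a short panel with time-varying noise, and derive asymptotic distributions under identification conditions. We use the same reduction. What is new here, to our knowledge, is the minimax rate when the warm-up factors are random and may be nearly unidentifiable.

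**Identifiability in Factor Analysis.** The number $\binom r2-k$ is the surplus of equations over unknowns counted by Ledermann (1937). When it is positive, the decomposition into a rank-$k$ matrix and a diagonal matrix is generically unique, both locally (Shapiro, 1985) and globally (Bekker and ten Berge, 1997). Uniqueness can fail at zero surplus (Wilson and Worcester, 1939). These theorems say that the exceptional set is null. Moment bounds require the volume of the nearly exceptional set, in the spirit of Demmel (1988). Our proof uses the Fourier method of Esseen (1966) and a polarization identity familiar from phase retrieval (Bandeira et al., 2014).

**Notation.** We write $|\cdot|$ and $|\cdot|_s$ for the Euclidean and $\ell^s$ norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. Singular values $\sigma_a$ and eigenvalues $\lambda_a$ are in decreasing order. The pseudoinverse is $A^+$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. Let $\mathbb O_{d,k}$ be the set of $d\times k$ matrices with orthonormal columns, and let $\mathbb O_k=\mathbb O_{k,k}$. Put
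$$\operatorname{dist}(A,\mathbb O_k)=\min_{R\in\mathbb O_k}\|A-R\|_F=\Big(\sum_a(\sigma_a(A)-1)^2\Big)^{1/2}.$$
Constants $c,C$ may depend on $k$, $q$ and the model constants. They may also depend on $n$, except in Propositions 2.2 and 3.5. They never depend on $d$, which is assumed sufficiently large.

## 2 Frozen Factor Augmented SGD

### 2.1 Factor Model and Risk

The observations are independent copies of
$$x=\sqrt d\,Vf+u,\qquad V\in\mathbb O_{d,k}.$$
Fix $K\ge8$ and $q\ge2$.

**Assumption 2.1.** The vectors $f\in\mathbb R^k$ and $u\in\mathbb R^d$ are independent and centered, their sub-Gaussian norms are at most $K$, and $\operatorname{Cov}(f)\succeq K^{-1}I$.

This is the model of LHY with sub-Gaussian factors. Let $\mathcal P$ be the class of such models. Let $\mathcal P_c$ be the subclass in which $f$ has a density bounded by $K$.

A *warm-up rule* maps $x_1,\dots,x_n$ to a matrix $W\in\mathbb R^{d\times k}$. The factors of a new observation are then estimated by $\hat f=d^{-1/2}W^\top x$. The minimax risk is
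$$\mathcal R_q(n,\mathcal P)=\inf_{W}\sup_{\mathcal P}\Big(\mathbb E\min_{R\in\mathbb O_k}\mathbb E\big[|\hat f-Rf|^q\mid x_1,\dots,x_n\big]\Big)^{1/q}.$$
As in LHY, the rotation may depend on the warm-up but must be the same for all later observations.

### 2.2 Frozen Projections

Oja's algorithm and offline PCA both return $W\in\mathbb O_{d,k}$. This constraint alone forces a long warm-up.

**Proposition 2.2 (Orthonormal Projections).** Over rules with values in $\mathbb O_{d,k}$, the minimax risk on either $\mathcal P$ or $\mathcal P_c$ is $\Theta(n^{-1}+d^{-1/2})$.

### 2.3 Calibrated Warm-up

Let $F\in\mathbb R^{n\times k}$ have rows $f_i^\top$, and write
$$Z=d^{-1/2}[x_1,\dots,x_n]=VF^\top+\Xi,\qquad G=Z^\top Z.$$
The off-diagonal entries of $G$ estimate those of $FF^\top$ with error of order $d^{-1/2}$. The diagonal entries have errors of order one. We therefore fit only the off-diagonal entries, as in the minimum residual method of Harman and Jones (1966).

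**Algorithm 1 (Frozen FSGD with a calibrated warm-up).**

*Stage I: Warm-up.* Set $\bar\epsilon=d^{-1/2}\log^2d$.

1. Let $\hat F$ minimize $\|\operatorname{off}(G-F'F'^\top)\|_F$ over $F'\in\mathbb R^{n\times k}$ with $\|F'\|_F\le\|Z\|_F+1$.
2. Let $\mathcal C$ be the set of feasible $F'$ whose objective value is at most $\bar\epsilon$.
3. Accept the fit if $\sigma_k(\hat F)^2\ge\bar\epsilon$ and $\|\hat F^+F'\|\le2$ for all $F'\in\mathcal C$.
4. Set $W=Z(\hat F^+)^\top$ if the fit is accepted, and $W=0$ otherwise.

*Stage II: Mini-batch SGD.* Using fresh batches of size $m$, iterate
$$\theta_t=\theta_{t-1}-\frac{\eta_t}m\sum_{i=1}^m\nabla_\theta l\big(\theta_{t-1};d^{-1/2}W^\top x_{t,i},y_{t,i}\big).$$

The range of $W$ need not be close to the range of $V$. The purpose of Stage I is to make $W^\top V$ nearly orthogonal.

## 3 Convergence Rates and Lower Bounds

Throughout, let
$$r=(n-k)_+,\qquad \chi=\Big(\binom r2-k\Big)_+,\qquad\kappa=\min\{r/2,\chi\}.$$
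For $\|F\|_F\le b$, define the relative ambiguity of $F$ at tolerance $\epsilon$ by
$$\omega(F;\epsilon,b)=\min\Big\{1,\ \frac{\epsilon+\max_{F'}\|F'F'^\top-FF^\top\|}{\sigma_k(F)^2}\Big\}.$$
The maximum is over all $F'$ with $\|F'\|_F\le b$ and $\|\operatorname{off}(F'F'^\top-FF^\top)\|_F\le\epsilon$.

**Proposition 3.1 (Stability of Factor Analysis).** Suppose $r\ge4$ and $\kappa>0$. For $0<\epsilon\le\rho\le1$,
$$\operatorname{Leb}\{F:\|F\|_F\le1,\ \omega(F;\epsilon,1)\ge\rho\}\le C(\epsilon/\rho)^\kappa\log^C(e\rho/\epsilon).$$

Letting $\epsilon\to0$ recovers generic global identifiability in this range. We now state the main result.

**Theorem 3.2 (Minimax Rate for a Fixed Warm-up).** Suppose $\max\{k,r\}\ge4$. Then
$$c\,d^{-\frac12\min\{1,\kappa/q\}}\le\mathcal R_q(n,\mathcal P_c)\le C\,d^{-\frac12\min\{1,\kappa/q\}}\log^Cd.$$
The logarithm can be omitted if $\kappa>q$ or $\kappa=0$. Algorithm 1 attains the upper bound when $\kappa>0$.

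**Remark 3.3.** The two terms of $\kappa$ come from two kinds of unlucky warm-up.

- With probability of order $d^{-r/4}$, one factor direction is essentially visible in only one sample. Its scale is then confounded with that sample's noise level.
- When $r<k$, with probability at least of order $d^{-\chi/2}$, two well-separated factor matrices explain the Gram matrix equally well.

In both cases no rule can avoid a constant error. Proposition 3.1 shows that no other degeneracy matters more. Its exponent cannot be increased, since that would contradict the lower bound for large $q$.

**Corollary 3.4 (Shortest Warm-up).** For every $k\ge1$ and $q\ge2$, we have $\mathcal R_q(n,\mathcal P_c)\le d^{-1/2+o(1)}$ if and only if
$$n\ge n^*(k,q):=k+\Big\lceil\max\Big\{2q,\ \frac{1+\sqrt{1+8(k+q)}}2\Big\}\Big\rceil.$$
If $n>n^*$, the risk is $\Theta(d^{-1/2})$. If $n\le n^*-2$, the rate $d^{-1/2+o(1)}$ is unattainable even by arbitrary measurable estimators $\hat f(x_1,\dots,x_n,x)$.

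Without a density, the factors in a short warm-up may fail to span $\mathbb R^k$.

**Proposition 3.5 (General Factors).** For all $n\ge1$,
$$c\,(d^{-1/2}+e^{-Cn})\le\mathcal R_q(n,\mathcal P)\le C\,(d^{-1/2}+e^{-cn}).$$
A closed-form rule attains the upper bound.

We finally turn to Stage II. Let $\mathcal L(\theta;R)=\mathbb E\,l(\theta;Rf,y)$ have minimizer $\theta^*(R)\in\mathbb R^p$, where $p$ is fixed. We use the conditions of LHY, with the Lipschitz conditions in pointwise form.

**Assumption 3.6.** There are an even integer $s\ge2$ and constants $\mu,K'>0$ such that, for all arguments and all $R\in\mathbb O_k$,
$$\big\langle(\theta-\theta')^{\odot(s-1)},\nabla\mathcal L(\theta;R)-\nabla\mathcal L(\theta';R)\big\rangle\ge\mu|\theta-\theta'|_s^s,$$
$$|\nabla_\theta l(\theta;f,y)-\nabla_\theta l(\theta';f',y)|_s\le K'(|\theta-\theta'|_s+|f-f'|).$$
Here $\odot$ denotes an entrywise power. In addition, $|\theta_0-\theta^*(R)|_s$ and $\big\||\nabla_\theta l(\theta^*(R);Rf,y)|_s\big\|_q$ are at most $K'$.

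**Corollary 3.7 (Moment Convergence of Frozen FSGD).** Take $\eta_t=2/(\mu(t+t_0))$, where $t_0$ is a sufficiently large constant.

(a) Suppose Assumption 3.6 holds. Use Algorithm 1 with $n=n^*+1$ on $\mathcal P_c$, or the rule of Proposition 3.5 with $n\ge C\log d$ on $\mathcal P$. There is a rotation $R$, fixed after the warm-up, such that for all $t\ge1$,
$$\big\||\theta_t-\theta^*(R)|_s\big\|_q\le C\big(d^{-1/2}+(mt)^{-1/2}+t^{-1}\big).$$

(b) Suppose $n<n^*$. There are $\gamma<1/2$ and a loss with the following property. For every warm-up rule, some model in $\mathcal P_c$ satisfies Assumption 3.6 and
$$\liminf_{t\to\infty}\Big\|\min_{R\in\mathbb O_k}|\theta_t-\theta^*(R)|_s\Big\|_q\ge c\,d^{-\gamma}.$$
One may take $\gamma=\kappa/(2q)$ when $\max\{k,r\}\ge4$.

## 4 Examples

The table evaluates the threshold at four ranks used in the experiments of LHY.

| $k$ | 3 | 5 | 64 | 128 |
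|---|---|---|---|---|
| $n^*(k,2)$ | 7 | 10 | 76 | 145 |
| $n^*(k,4)$ | 11 | 13 | 77 | 145 |

For $k=5$ and $q=2$, no rule is uniformly consistent with eight samples. Nine samples give the rate $d^{-1/4}$ up to logarithms, and ten give $d^{-1/2}$. For $k=128$, the risk falls from $\Theta(1)$ to $\Theta(d^{-1/2})$ when the 145th sample arrives.

## 5 Conclusion

For factors with a bounded density, the $d^{-1/2}$ floor of FSGD can be reached without consistent subspace estimation. A calibrated warm-up whose length is independent of $d$ suffices, and it removes the online PCA and minimizer-shift terms from the bound. The shortest such warm-up is $n^*(k,q)$.

## 6 Limitations

The rank $k$ is fixed and known, and we do not track how constants depend on it. Stage I solves nonconvex problems whose size is independent of $d$; we do not claim a running time polynomial in $k$. The logarithmic factors for $0<\kappa\le q$ are not determined. Neither are the exact exponents when $k,r\le3$, although the threshold covers these cases. The lower bound uses noise whose level varies between samples, and a narrower noise class may allow a shorter warm-up.

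## References

- Albert, A. A. (1944). The minimum rank of a correlation matrix. *PNAS* 30.
- Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71.
- Bandeira, A., Cahill, J., Mixon, D. and Nelson, A. (2014). Saving phase: injectivity and stability for phase retrieval. *Appl. Comput. Harmon. Anal.* 37.
- Bekker, P. and ten Berge, J. (1997). Generic global identification in factor analysis. *Linear Algebra Appl.* 264.
- Bernstein, A., Goldberg, L., Gunther, N., Kercheval, A., Lan, T., Lin, Y. and Yao, D. (2026). Principal component error in high-dimensional factor models. arXiv:2609.20550.
- Connor, G. and Korajczyk, R. (1986). Performance measurement with the arbitrage pricing theory. *J. Financial Economics* 15.
- Demmel, J. (1988). The probability that a numerical analysis problem is difficult. *Math. Comp.* 50.
- Edelman, A. and Rao, N. R. (2005). Random matrix theory. *Acta Numerica* 14.
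- Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5.
- Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *JASA* 119.
- Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA* 117.
- Fortin, A.-P., Gagliardini, P. and Scaillet, O. (2023). Latent factor analysis in short panels. arXiv:2306.14004.
- Harman, H. and Jones, W. (1966). Factor analysis by minimizing residuals (minres). *Psychometrika* 31.
- Ihara, M. and Kano, Y. (1986). A new estimator of the uniqueness in factor analysis. *Psychometrika* 51.
- Jung, S. (2022). Adjusting systematic bias in high dimensional principal component scores. *Statistica Sinica* 32.
- Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2.
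- Lee, S., Zou, F. and Wright, F. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* 38.
- Li, J., Lou, Z., Schmidt-Hieber, J. and Wu, W. B. (2025). Statistical guarantees for high-dimensional stochastic gradient descent. *NeurIPS*.
- Li, S., Han, Y. and Yu, X. (2026). Factor augmented high-dimensional SGD. arXiv:2605.19291.
- Oja, E. (1982). Simplified neuron model as a principal component analyzer. *J. Math. Biology* 15.
- Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22.
- Shapiro, A. (1985). Identifiability of factor analysis: some results and open problems. *Linear Algebra Appl.* 70.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wedin, P.-Å. (1973). Perturbation theory for pseudo-inverses. *BIT* 13.
- Wilson, E. and Worcester, J. (1939). The resolution of six tests into three general factors. *PNAS* 25.

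# Appendix

## A Proofs

### A.1 Auxiliary Lemmas

We use two standard Jacobians on $\mathbb R^{n\times k}$ for $n\ge k$ (Edelman and Rao, 2005). First, write $A=LO$, where $O\in\mathbb O_k$ and $L$ is lower trapezoidal with positive diagonal. Then
$$dA=c\prod_aL_{aa}^{k-a}\,dL\,dO. \tag{1}$$
Second, in singular value coordinates $A=U\operatorname{diag}(\sigma)O$,
$$dA=c\prod_a\sigma_a^r\prod_{a<b}(\sigma_a^2-\sigma_b^2)\,d\sigma\,dU\,dO. \tag{2}$$
Here $dU$ and $dO$ are uniform measures.

We also use standard sub-Gaussian matrix bounds (Vershynin, 2018, Sections 4.4 and 4.6). Their constants do not depend on $n$. All $k$ singular values of $F/\sqrt n$ lie in $[c,C]$ with probability at least $1-Ce^{-cn}$, and
$$\mathbb P\big(\sqrt d\,\|\Xi\|>C(\sqrt d+\sqrt n+t)\big)\le2e^{-t^2}. \tag{3}$$

Define
$$\operatorname{err}_V(W)=\operatorname{dist}(W^\top V,\mathbb O_k)+d^{-1/2}\|W\|_F.$$
Since $\hat f-Rf=(W^\top V-R)f+d^{-1/2}W^\top u$, the risk of a rule is at most $C\|\operatorname{err}_V(W)\|_q$.

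**Lemma A.1 (Calibration).** Suppose $\sigma_k(F)>0$ and $\|\hat F\hat F^\top-FF^\top\|\le\rho\,\sigma_k(F)^2$ with $\rho\le1/2$. Then $\sigma_k(\hat F)^2\ge\sigma_k(F)^2/2$, and $W=Z(\hat F^+)^\top$ satisfies
$$\operatorname{err}_V(W)\le C\Big(\rho+\frac{\|V^\top\Xi\|+d^{-1/2}\|Z\|}{\sigma_k(F)}\Big),$$
where $C$ depends only on $k$.

*Proof.* The first claim is Weyl's inequality. It gives
$$\|(\hat F^+F)(\hat F^+F)^\top-I\|=\|\hat F^+(FF^\top-\hat F\hat F^\top)(\hat F^+)^\top\|\le2\rho.$$
Now use $W^\top V=\hat F^+F+\hat F^+\Xi^\top V$ and $\|W\|\le\|Z\|/\sigma_k(\hat F)$. ∎

**The prior for the lower bounds.** Let $\Gamma\in\mathbb R^{d\times k}$ have independent $N(0,1/d)$ entries. Given $\Gamma$, draw each sample as
$$x=\sqrt d\,\Gamma g+\sqrt v\,\zeta,\qquad g\sim N(0,I_k),\quad v\sim\mathrm{Unif}[1,4],\quad\zeta\sim N(0,I_d), \tag{4}$$
with $g,v,\zeta$ independent. Write $\Gamma=VP$ with $P=(\Gamma^\top\Gamma)^{1/2}$. If $\|P-I\|\le1/2$, this model lies in $\mathcal P_c$, with $f=Pg$. For each fixed $a>0$, we have $\mathbb P(\|P-I\|_F>a)\le e^{-cd}$.

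The conditional mean squared error on a new sample is at least $\|W^\top\Gamma-RP\|_F^2+\|W\|_F^2/d$. Hence, for any rule and any constant $c_1>0$,
$$(\text{worst-case risk})^q\ge c\,\big[\mathbb P(\operatorname{err}_\Gamma(W)\ge c_1)-e^{-cd}\big]. \tag{5}$$

When working with (4), we let $F$ have rows $g_i^\top$ and put $\phi=(F,v)$, where $v=(v_1,\dots,v_n)$. Given $\phi$, the rows of $\sqrt dZ$ are independent centered Gaussians with covariance
$$\Sigma(\phi)=FF^\top+\operatorname{diag}(v)\succeq I.$$
Gaussian regression gives
$$\Gamma=Z\Sigma(\phi)^{-1}F+\Gamma'. \tag{6}$$
Given $\phi$, the matrix $\Gamma'$ is independent of $Z$. Its rows are independent $N(0,\Omega/d)$, where $\Omega=(I+F^\top\operatorname{diag}(v)^{-1}F)^{-1}\preceq I$.

**Lemma A.2 (Reduction to Fixed Dimension).** Let $\Lambda=W^\top Z(Z^\top Z)^{-1}$, and suppose $\|F\|_F\le C_0$. With probability at least $0.95$ given $\phi$,
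$$\operatorname{dist}(\Lambda F,\mathbb O_k)\le C\operatorname{err}_\Gamma(W).$$

*Proof.* We have $\mathbb E[\|W^\top\Gamma'\|_F^2\mid Z,\phi]\le k\|W\|_F^2/d$ and $\mathbb E[\|Z^\top Z-\Sigma(\phi)\|_F^2\mid\phi]\le C/d$. By Markov's inequality, with probability at least $0.95$ both squared norms are at most 40 times these bounds. On that event, (6) gives
$$\|W^\top\Gamma-\Lambda F\|_F\le\|W^\top\Gamma'\|_F+\|W^\top Z(\Sigma(\phi)^{-1}-(Z^\top Z)^{-1})F\|_F\le Cd^{-1/2}\|W\|_F.\qquad∎$$

Finally, every rule has worst-case risk at least $cd^{-1/2}$. For standard Gaussian $f$ and $u$, its conditional mean squared error is $\|W^\top V-R\|_F^2+\|W\|_F^2/d$. Either $\|W\|_F\ge1/2$ or the first term is at least $1/4$.

### A.2 Proof of Proposition 2.2

For $W\in\mathbb O_{d,k}$, the singular values of $W^\top V$ lie in $[0,1]$. Hence
$$\operatorname{dist}(W^\top V,\mathbb O_k)\asymp\sum_a\big(1-\sigma_a(W^\top V)^2\big)=\|(I-WW^\top)V\|_F^2. \tag{7}$$

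For the upper bound, let $W$ consist of the leading $k$ left singular vectors of $Z$. Then $\|(I-WW^\top)Z\|\le\|\Xi\|$, so $\|(I-WW^\top)V\|\le2\|\Xi\|/\sigma_k(F)$. By the matrix bounds of Section A.1, the $L^q$ norm of (7) is at most $C(n^{-1}+d^{-1}+e^{-cn})$.

For the lower bound, we may assume $n\le\sqrt d$. By (6) and Jensen's inequality,
$$\mathbb E\|(I-WW^\top)\Gamma\|_F^2\ge(1-k/d)\,\mathbb E\operatorname{tr}\Omega\ge\frac{k(1-k/d)}{n+1}.$$
The event $\|P-I\|>1/2$ contributes an exponentially small amount. Off this event, $\|(I-WW^\top)\Gamma\|_F^2\le C\operatorname{dist}(W^\top V,\mathbb O_k)$ by (7), and the conditional root mean squared error is at least half this distance. The worst-case risk is therefore at least $c/n$. ∎

### A.3 Proof of Proposition 3.1

Let $N$ be uniformly distributed on $\mathbb O_{n,r}$. Lemma A.3 treats the linearized problem, and Lemma A.4 reduces the nonlinear problem to it.

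**Lemma A.3 (Small-Ball Bound).** Suppose $r\ge4$ and $\kappa>0$. Let $h_1\ge\dots\ge h_n\ge\epsilon$ and $\tau_i=\epsilon/h_i$. Let $\Delta=\operatorname{diag}(\delta)$ satisfy $\max\{|\delta_i|,\epsilon\}\ge h_i/4$ for all $i$. For each fixed $C_0$,
$$\mathbb P(\|N^\top\Delta N\|\le C_0\epsilon)\le C\log^r(e/\tau_1)\,\tau_1^\kappa\,\tau_2\prod_{i=2}^n\tau_i.$$

*Proof.* Let $H$ be a standard Gaussian $n\times r$ matrix. We may write $H=N(H^\top H)^{1/2}$ with independent factors. Restricting to $\|H\|\le1$ shows that the probability is at most
$$C\,\mathbb E\exp\big(-\|H^\top\Delta H\|_F^2/(2\epsilon^2)\big)=C\,\mathbb E\exp\big(\mathrm i\operatorname{tr}(TH^\top\Delta H)/\epsilon\big).$$
Here $T$ is an independent standard Gaussian vector in the space of symmetric $r\times r$ matrices.

Order the eigenvalues of $T$ so that $|t_1|\le\dots\le|t_r|$. Their joint density is
$$c\prod_{a<b}|t_a-t_b|\prod_ae^{-t_a^2/2}\le C\prod_a|t_a|^{a-1}e^{-t_a^2/2}.$$
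Given $T$, the characteristic function has modulus $\prod_{i,a}(1+4\delta_i^2t_a^2/\epsilon^2)^{-1/4}$. Each factor is at most one. Since $1+|t|/\tau_i\le4(1+|t|)(1+|\delta_it|/\epsilon)$, each factor is also at most
$$C(1+|t_a|)^{1/2}\,\tau_i^{1/2}(\tau_1+|t_a|)^{-1/2}.$$

Set $\delta_i=0$ and $\tau_i=1$ for $i>n$, and apply this last bound to the factors with $i\le2a$. Because
$$\int_{\mathbb R}|t|^{a-1}(1+|t|)^a(\tau_1+|t|)^{-a}e^{-t^2/2}\,dt\le C\log(e/\tau_1),$$
the probability is at most $C\log^r(e/\tau_1)$ times
$$\prod_{a=1}^r\prod_{i\le2a}\tau_i^{1/2}=\prod_{j=1}^n\Big(\frac{\tau_j}{\tau_{j+1}}\Big)^{A(j)},\qquad A(j)=\sum_{a=1}^r\min\{a,j/2\}.$$

Each ratio is at most one. It therefore suffices to show that $A(1)\ge\kappa$, and that $A(j)\ge\kappa+j$ for $2\le j\le n$. The first inequality holds because $A(1)=r/2$. For the second, the function $A(j)-j$ is concave. At $j=2$ it equals $r-2\ge r/2$. At $j=\max\{n,2r\}$ it equals $\min\{\chi,r(r-3)/2\}\ge\kappa$. ∎

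**Lemma A.4 (From Secants to Tangents).** Let $0<\epsilon,\vartheta\le1$ and $w\ge\epsilon$, and let $\Delta$ be symmetric. Let $\mathcal E$ be the set of $F$ with $\|F\|_F\le1$ and $\sigma_k(F)\ge\vartheta$ for which some $M'\succeq0$ of rank at most $k$ satisfies
$$\|M'\|\le2,\qquad\lambda_k(M')\le2w,\qquad\|M'-FF^\top-\Delta\|\le4\epsilon.$$
Then
$$\operatorname{Leb}(\mathcal E)\le Cw^{(r+1)/2}\log(e/\vartheta)\,\mathbb P(\|N^\top\Delta N\|\le C\epsilon).$$

*Proof.* Put $\nu=\sum_{a=1}^k(n-a+1)$. For a large constant $C_1$, let $\mathcal I$ be the set of pairs $(F,F'')$, each of Frobenius norm at most $C_1$, such that
$$\|F''F''^\top-FF^\top-\Delta\|\le C_1\epsilon,\qquad\sigma_k(F+F'')\ge\vartheta/2.$$
We bound its volume in both directions.

**Step 1: Lower bound.** Fix $F\in\mathcal E$ and work in an eigenbasis of its matrix $M'$. Put $s_a=\max\{\lambda_a(M'),\epsilon\}^{1/2}$. Consider lower trapezoidal matrices $L$ with
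$$L_{ia}-s_a\mathbf 1_{\{i=a\}}\in[0,\epsilon/s_a]\qquad(i\ge a).$$
Since $s_a^2\ge\epsilon$, they satisfy $\|LL^\top-M'\|\le C\epsilon$.

For each $L$, choose $O_0\in\mathbb O_k$ with $F^+LO_0\succeq0$. If $U\in\mathbb O_k$ and $\|U-I\|\le1/2$, then
$$F^+(F+LO_0U)=(U^\top+F^+LO_0)U$$
has smallest singular value at least $1/2$. Hence $\sigma_k(F+LO_0U)\ge\vartheta/2$. Thus $(F,LO)\in\mathcal I$ for a fixed positive fraction of $O\in\mathbb O_k$. By (1), the section of $\mathcal I$ at $F$ has volume at least
$$c\prod_as_a^{k-a}(\epsilon/s_a)^{n-a+1}=c\,\epsilon^\nu\prod_as_a^{-(r+1)}\ge c\,\epsilon^\nu w^{-(r+1)/2}.$$

**Step 2: Upper bound.** Make the linear change of variables $A=F''+F$ and $Y=F''-F$. On $\mathcal I$,
$$\|AY^\top+YA^\top-2\Delta\|\le2C_1\epsilon.$$
If the columns of $N_A$ are an orthonormal basis of $\ker A^\top$, this implies $\|N_A^\top\Delta N_A\|\le C_1\epsilon$.

Fix $A$, with singular values $\sigma_a$, and express $Y$ in its singular bases. Given the entries of $Y$ above the diagonal, each $Y_{ia}$ with $i\ge a$ is confined to an interval of length $C\epsilon/\sigma_a$. The admissible $Y$ therefore have volume at most $C\epsilon^\nu\prod_a\sigma_a^{-(n-a+1)}$.

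The density in (2) is at most $C\prod_a\sigma_a^{r+2(k-a)}$, and $\ker A^\top$ is uniform for each fixed set of singular values. Consequently,
$$\operatorname{Leb}(\mathcal I)\le C\epsilon^\nu\,\mathbb P(\|N^\top\Delta N\|\le C_1\epsilon)\prod_{a=1}^k\int_{\vartheta/2}^{2C_1}\sigma^{k-a-1}\,d\sigma.$$
The last product is at most $C\log(e/\vartheta)$. Comparing with Step 1 proves the lemma. ∎

*Proof of Proposition 3.1.* We may assume $\rho\ge4\epsilon$. Put $\vartheta=2(\epsilon/\rho)^{1/2}$. By (2), the matrices in the unit ball with $\sigma_k(F)<\vartheta$ have volume at most $C(\epsilon/\rho)^{(r+1)/2}$, so we discard them.

**Step 1: Dyadic classes.** Take a remaining $F$ with $\omega(F;\epsilon,1)\ge\rho$, and a maximizer $F'$ in the definition of $\omega$. Write $M=FF^\top$ and $M'=F'F'^\top$, and let $\delta$ be the diagonal of $M'-M$. At the cost of a factor $n!$, assume $|\delta_1|\ge\dots\ge|\delta_n|$. Since $|\delta_1|+2\epsilon\ge\rho\sigma_k(F)^2\ge4\epsilon$,
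$$|\delta_1|\ge\rho\sigma_k(F)^2/2\ge2\epsilon.$$

Let $h_i$ and $w$ be the least elements of $\{\epsilon,2\epsilon,4\epsilon,\dots\}$ that are at least $|\delta_i|$ and $\lambda_k(M')$, respectively. Put $\tau_i=\epsilon/h_i$ and $\bar w=\min\{1,h_1/\rho\}$. Weyl's inequality gives $\lambda_k(M')\le\min\{1,4h_1/\rho\}$. Also $h_1\le2$. Hence
$$w\le8\bar w,\qquad h_1\le2\bar w. \tag{8}$$

**Step 2: A coarse grid for the largest entry.** A grid of mesh $\epsilon$ for $\delta_1$ would lose one in the exponent $r/2$. We instead use the mesh
$$\lambda_*=\frac{\epsilon\min\{h_1,w\}}{4h_2}.$$
We claim that
$$\lambda_{k+1}(M'+\lambda e_1e_1^\top)\le2\epsilon\qquad(0\le\lambda\le\lambda_*). \tag{9}$$

If $w=\epsilon$, this holds because $\lambda_*\le\epsilon$. Otherwise $\lambda_k(M')>w/2$. Let $\Pi$ project onto the range of $M'$, and put $\beta=|(I-\Pi)e_1|^2$. The matrix $M'-\delta_1e_1e_1^\top$ is within $2h_2$ of $M$.

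- If $\delta_1>0$, evaluate it in the direction $(I-\Pi)e_1$. Since $M\succeq0$, we get $\delta_1\beta\le2h_2$.
- If $\delta_1<0$, it dominates $\frac12\min\{h_1,w\}(\Pi+e_1e_1^\top)$. Its $(k+1)$-th eigenvalue is at most $2h_2$, whereas $\lambda_{k+1}(\Pi+e_1e_1^\top)=1-\sqrt{1-\beta}\ge\beta/2$.

In both cases $\beta\le8h_2/\min\{h_1,w\}$. The Courant–Fischer formula, applied to $\ker M'$, bounds the left side of (9) by $\lambda\beta\le2\epsilon$.

**Step 3: Counting.** Round $\delta_1$ upward to a multiple $\delta_1+\lambda$ of $\lambda_*$. Round every other $\delta_i$ away from zero to a multiple of $\epsilon$. The resulting diagonal matrix $\Delta$ satisfies the hypothesis of Lemma A.3, because $\lambda_*\le\min\{h_1,w\}/4$. By (9), the best rank-$k$ approximation of $M'+\lambda e_1e_1^\top$ places $F$ in the set $\mathcal E$ of Lemma A.4 for this $\Delta$.

For fixed $(h_1,\dots,h_n,w)$, the number of possible $\Delta$ is at most
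$$C\frac{h_1}{\lambda_*}\prod_{i\ge2}\tau_i^{-1}\le C\frac{\bar w}{w}\,\tau_2^{-1}\prod_{i\ge2}\tau_i^{-1},$$
by (8). Lemmas A.3 and A.4 then bound the volume of this class by
$$C\bar w\,w^{(r-1)/2}\,\tau_1^\kappa\log^r(e/\tau_1)\log(e\rho/\epsilon).$$

Summing over dyadic $w\le8\bar w$, over $h_2,\dots,h_n$, and then over $h_1$ gives
$$C\log(e\rho/\epsilon)\sum_{h_1}\min\{1,h_1/\rho\}^{(r+1)/2}(\epsilon/h_1)^\kappa\log^{n+r}(eh_1/\epsilon).$$
Since $0<\kappa<(r+1)/2$, the power terms decay geometrically on both sides of $h_1=\rho$. This proves the proposition. ∎

### A.4 Proof of Theorem 3.2: Upper Bound

If $\kappa=0$, take $W=0$. Otherwise $\binom r2>k$, so $\max\{k,r\}\ge4$ implies $r\ge4$.

**Step 1: Moments of the ambiguity.** For $b\ge1$, we have $\omega(F;\epsilon,b)\le\omega(F/b;\epsilon,1)$. The density of $F$ is at most $K^n$. Integrating Proposition 3.1 therefore gives, for $\epsilon\le1$,
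$$\mathbb E\big[\omega(F;\epsilon,b)^a;\ \|F\|_F\le b\big]\le Cb^{nk}\begin{cases}\epsilon^a,&0<a<\kappa,\\ \epsilon^\kappa\log^C(e/\epsilon),&a\ge\kappa.\end{cases} \tag{10}$$

**Step 2: The noise.** Let
$$\xi=\|V^\top\Xi\|_F+\|\operatorname{off}(G-FF^\top)\|_F,\qquad T=\max\{\|Z\|_F+1,\ \sqrt d\,\xi\}.$$
For $i\ne j$,
$$\sqrt d\,(G-FF^\top)_{ij}=f_i^\top V^\top u_j+f_j^\top V^\top u_i+u_i^\top u_j/\sqrt d.$$
By Jensen's inequality, $|u_j|/\sqrt d$ has sub-Gaussian norm at most $K$. Conditioning on one vector in each product shows that all three terms have bounded sub-exponential norm. Thus $\mathbb P(T>t)\le Ce^{-ct}$.

The output always satisfies $\operatorname{err}_V(W)\le CTd^{1/4}$. The event $T>\log^2d$ therefore contributes less than any power of $1/d$, and from now on we work on $T\le\log^2d$.

The identity $V^\top Z=F^\top+V^\top\Xi$ shows that $F$ is feasible, and hence $F\in\mathcal C$. Optimality of $\hat F$ gives $\|\operatorname{off}(\hat F\hat F^\top-FF^\top)\|_F\le2\xi$. If the fit is accepted, then $\|\hat F^+F\|\le2$, while $\|\hat F^+\Xi^\top V\|$ and $\|W\|/\sqrt d$ are at most $\bar\epsilon^{1/2}$. Thus $\operatorname{err}_V(W)\le C$ whether or not the fit is accepted.

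**Step 3: Acceptance.** Let $\mathcal B$ be the event that $T\le\log^2d$ and $\omega(F;2\bar\epsilon,\log^2d)\ge1/2$. By (10),
$$\mathbb P(\mathcal B)\le Cd^{-\kappa/2}\log^Cd.$$
Off $\mathcal B$, we have $\sigma_k(F)^2\ge4\bar\epsilon$. Moreover, every $F'\in\mathcal C$, including $\hat F$, satisfies $\|F'F'^\top-FF^\top\|\le\sigma_k(F)^2/2$. Hence $\sigma_k(\hat F)^2\ge\bar\epsilon$ and $\|\hat F^+F'\|^2\le3$, so the fit is accepted. Since $\sigma_k(F)\le T$, Lemma A.1 gives
$$\operatorname{err}_V(W)\le CT\,\omega(F;2T/\sqrt d,T). \tag{11}$$

**Step 4: Integration.** If $\kappa\le q$, replace $T$ by $\log^2d$ in (11) and apply (10). This gives $\mathbb E\operatorname{err}_V(W)^q\le Cd^{-\kappa/2}\log^Cd$.

If $\kappa>q$, choose $a\in(q,\kappa)$. By Hölder's inequality and (10), the $q$-th moment of (11) on $\{\lceil T\rceil=j\}$ is at most
$$Cj^q\big[j^{nk}(2j/\sqrt d)^a\big]^{q/a}\,\mathbb P(T>j-1)^{1-q/a}.$$
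These terms sum to $O(d^{-q/2})$. The event $\mathcal B$ contributes $o(d^{-q/2})$. ∎

### A.5 Proof of Theorem 3.2: Lower Bound

We use the prior (4) and prove that, for some $c_1>0$ and every rule,
$$\mathbb P(\operatorname{err}_\Gamma(W)\ge c_1)\ge c\,d^{-r/4}, \tag{12}$$
$$\mathbb P(\operatorname{err}_\Gamma(W)\ge c_1)\ge c\,d^{-\chi/2}\qquad\text{if }1\le r<k. \tag{13}$$
The second bound is needed only when $\chi<r/2$. In that case $k>r$: if $r\ge4$ then $k>r(r-2)/2\ge r$, and if $r\le3$ then $k\ge4$. Together with (5) and the general bound $cd^{-1/2}$, these estimates prove the theorem.

**Step 1: Testing.** Put $\epsilon=1/(10\sqrt d)$. For fixed constants $c_0,C_0$, call a tuple $(\phi_1,\dots,\phi_J)$ with $J\le3$ *confusable* if:

- $\|F_j\|_F\le C_0$ and $\|\Sigma(\phi_j)-\Sigma(\phi_1)\|_F\le\epsilon$ for all $j$;
- $\max_j\operatorname{dist}(\Lambda F_j,\mathbb O_k)\ge c_0$ for every $\Lambda\in\mathbb R^{k\times n}$.

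Since $\Sigma\succeq I$, the laws of $Z$ given $\phi_j$ and given $\phi_1$ have Kullback–Leibler divergence at most $d\epsilon^2/2$. By Pinsker's inequality, their total variation distance is at most $0.05$.

The matrix $\Lambda$ of Lemma A.2 is a function of $Z$. The events $\{\operatorname{dist}(\Lambda F_j,\mathbb O_k)\ge c_0\}$ therefore cover the sample space of $Z$. For small $c_1$, that lemma gives
$$\sum_j\mathbb P(\operatorname{err}_\Gamma(W)\ge c_1\mid\phi_j)\ge1-0.1-0.15=0.75.$$
Now let $\pi$ be a measure on confusable tuples whose marginals are at most $C$ times the law of $\phi$. Integration shows that $\mathbb P(\operatorname{err}_\Gamma(W)\ge c_1)$ is at least a constant times the mass of $\pi$.

If $n<k$, every $\Lambda F$ is singular, so $J=1$ proves (12). Assume $n\ge k$ from now on.

**Step 2: A factor seen in one sample.** Write $F=LO$ as in (1). The last column of $L$ is $(0_{k-1},a,b)$, where $a\sim|N(0,1)|$ and $b\sim N(0,I_r)$. These are independent of each other, of $O$, and of the other columns. Consider the event
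$$a\in[1/4,1/2],\qquad|b|^2\le\epsilon,\qquad v_k\in[3,4],$$
with the other columns of $L$ having norm at most one. It has probability at least $c\epsilon^{r/2}$.

For $j=1,2,3$, obtain $\phi_j$ by the substitution
$$(a,b,v_k)\mapsto\big(ja,\ b/j,\ v_k-(j^2-1)a^2\big).$$
This changes $\Sigma$ only in its last $r\times r$ block, by $(j^{-2}-1)bb^\top$. The substitutions are injective and have constant Jacobians. The density of $(a,b,v_k)$ is bounded above and below on their domains and ranges. The induced measure on triples thus has the required marginals.

It remains to check separation. The last column of $\Lambda F_jO^\top$ is $j\alpha+\beta/j$ for vectors $\alpha,\beta$ that do not depend on $j$. If all three matrices $\Lambda F_j$ were within $c_0$ of $\mathbb O_k$, then
$$\big|j^2|\alpha|^2+(2\langle\alpha,\beta\rangle-1)+j^{-2}|\beta|^2\big|\le3c_0\qquad(j=1,2,3).$$
The matrix with rows $(j^2,1,j^{-2})$ is invertible. Hence $|\alpha|^2$, $|\beta|^2$ and $|2\langle\alpha,\beta\rangle-1|$ would all be at most $Cc_0$. For small $c_0$ this contradicts the Cauchy–Schwarz inequality, which proves (12).

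**Step 3: Two separated decompositions.** Suppose $1\le r<k$. Call $X\in\mathbb R^{r\times k}$, with columns $X_j$, *regular* if the $n$ matrices $X_jX_j^\top$ and $e_ie_i^\top$ span a space of dimension $\min\{n,r(r+1)/2\}$. Regular matrices exist: take as many distinct columns of the form $e_i+e_{i'}$, $i<i'$, as possible. Regularity is the nonvanishing of some minor, so almost every $X$ is regular.

The map $X\mapsto X'=(XX^\top)^{-1}X$ is a smooth involution on full-rank matrices. We can therefore choose $X$ so that both $X$ and $X'$ are regular. Rescale it so that $\sigma_r(X)>1$.

Let $T$ equal $(X^\top X)^{1/2}$ on the row space of $X$ and $2I$ on its orthogonal complement. Put $U=XT^{-1}$ and $S=(T^2-I)^{-1/2}$. Then $UU^\top=I_r$ and $UT^{-1}=X'$. Define
$$F_1^\circ=\begin{pmatrix}S\\UTS\end{pmatrix}=\begin{pmatrix}I\\X\end{pmatrix}S,\qquad F_2^\circ=\begin{pmatrix}TS\\US\end{pmatrix}=\begin{pmatrix}I\\X'\end{pmatrix}TS.$$
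Since $S$ and $T$ commute,
$$F_2^\circ F_2^{\circ\top}-F_1^\circ F_1^{\circ\top}=\operatorname{diag}(I_k,-I_r). \tag{14}$$
Attach the noise levels $(3\cdot\mathbf 1_k,2\cdot\mathbf 1_r)$ and $(2\cdot\mathbf 1_k,3\cdot\mathbf 1_r)$, respectively. This gives points $\phi_1^\circ,\phi_2^\circ$ with $\Sigma(\phi_1^\circ)=\Sigma(\phi_2^\circ)$.

The separation condition holds for all $F_1,F_2$ near these points. To see this, suppose both $\Lambda F_j$ are within $c_0\le1/2$ of $\mathbb O_k$. Then $\Lambda$ has rank $k$. Since $2k>n$, some unit vector $z$ has $\Lambda^\top z\in\mathbb R^k\times\{0\}$. Both numbers $|F_j^\top\Lambda^\top z|$ lie in $[1-c_0,1+c_0]$, so $|\Lambda^\top z|\ge c$. But (14) makes their squares differ by at least $|\Lambda^\top z|^2/2$. This is impossible for small $c_0$.

**Step 4: The mass of the ambiguous pairs.** Let $D=n(n+1)/2$. The orthogonal complement of the range of the derivative of $\Sigma$ at $(F,v)$ is
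$$\{H=H^\top:\ HF=0,\ \operatorname{diag}H=0\}.$$
At $\phi_1^\circ$, its elements are $(-X,I_r)^\top H_0(-X,I_r)$, where the symmetric matrix $H_0$ is orthogonal to every $X_jX_j^\top$ and $e_ie_i^\top$. By regularity, this space has dimension $(r(r+1)/2-n)_+=\chi$. The same holds at $\phi_2^\circ$. Thus both derivatives have rank $D-\chi$.

The two complements intersect trivially, because a common element annihilates the invertible matrix (14). Hence $(\phi_1,\phi_2)\mapsto\Sigma(\phi_1)-\Sigma(\phi_2)$ is a submersion at $(\phi_1^\circ,\phi_2^\circ)$.

In a small fixed product neighborhood of this point, let $\mathcal I$ be the set where $\|\Sigma(\phi_1)-\Sigma(\phi_2)\|_F\le\epsilon$. The inverse function theorem gives $\operatorname{Leb}(\mathcal I)\ge c\epsilon^D$. Near either $\phi_j^\circ$, some $D-\chi$ entries of $\Sigma$ form part of a coordinate system. Every section of $\mathcal I$ with one argument fixed therefore has volume at most $C\epsilon^{D-\chi}$.

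The measure $\pi=\epsilon^{\chi-D}\operatorname{Leb}|_{\mathcal I}$ thus has bounded marginal densities and mass at least $c\epsilon^\chi$. The density of $\phi$ is bounded below on both neighborhoods. Step 1 now gives (13). ∎

### A.6 Proof of Corollary 3.4

The inequality $n\ge n^*$ is equivalent to $\kappa\ge q$, which implies $r\ge4$. If $n>n^*$, then $\kappa>q$. Theorem 3.2 proves the claims about linear rules unless $k,r\le3$. In that case $n<n^*$, and (12) gives risk at least $cd^{-3/(4q)}\ge cd^{-3/8}$.

For nonlinear estimators it suffices to take $n=n^*-2$. Regard the new observation as the $k$-th of $n+1$ samples. One of the two families in Section A.5, built for $n+1$ samples, has mass at least $cd^{-a/2}$ for some $a<q$. In both families, the norms of the $k$-th rows of $F_1$ and $F_2$ are bounded and differ by at least a constant.

Apply the testing argument to the statistic $|\hat f|$. With probability at least $cd^{-a/2}$, we have $|g_k|\le C_0$ and $\big||\hat f|-|g_k|\big|\ge c$. Finally, $|\hat f-Rf|\ge\big||\hat f|-|Pg_k|\big|$, and $P$ is within any fixed distance of $I$ outside an exponentially unlikely event. The risk is therefore at least $cd^{-a/(2q)}$. ∎

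### A.7 Proof of Proposition 3.5

**Lower bound.** We may assume $n\le q\log_2d$, since otherwise the term $d^{-1/2}$ dominates. Modify (4) by setting each $g$ to zero with probability $1/2$. If $\|P-I\|\le1/2$, the model lies in $\mathcal P$.

With probability $2^{-n}$ we have $F=0$, and then $W$ is independent of $\Gamma$. In that case $\|W^\top\Gamma\|_F^2\le2k\|W\|_F^2/d$ with probability at least $1/2$, which forces $\operatorname{err}_\Gamma(W)\ge c$. The argument for (5) gives risk at least $c\,2^{-n/q}$.

**Upper bound.** For $n<3$, take $W=0$. Otherwise we use the classical three-block identity of Albert (1944) and Ihara and Kano (1986). Take three disjoint blocks of $b=\lfloor n/3\rfloor$ columns of $Z$ and divide each by $\sqrt b$. Write them as $Z_a=VF_a^\top+\Xi_a$, and put $G_{aa'}=Z_a^\top Z_{a'}$. Define
$$\hat M=G_{12}\,[G_{32}]_k^+\,G_{31},$$
where $[\cdot]_k$ is a best rank-$k$ approximation. Let $\hat F\hat F^\top$ be a positive semidefinite matrix of rank at most $k$ nearest to $\hat M$ in Frobenius norm. Return $W=Z_1(\hat F^+)^\top$, or zero if its norm exceeds a large constant.

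By Step 2 of Section A.4, each entry of $G_{aa'}-F_aF_{a'}^\top$ with $a\ne a'$ has $L^q$ norm at most $C/(b\sqrt d)$. Minkowski's inequality then shows that
$$\xi=\|V^\top\Xi_1\|_F+\sum_{a\ne a'}\|G_{aa'}-F_aF_{a'}^\top\|_F$$
satisfies $\|\xi\|_q\le Cd^{-1/2}$. Outside an event of probability $C(e^{-cn}+d^{-q/2})$, the singular values of each $F_a$ lie in $[c,C]$, we have $\|Z_1\|\le C$, and $\xi$ is below a small constant.

On this good event,
$$F_1F_2^\top(F_3F_2^\top)^+F_3F_1^\top=F_1F_1^\top.$$
For matrices of equal rank, $\|A^+-B^+\|\le3\|A^+\|\|B^+\|\|A-B\|$ (Wedin, 1973). It follows that $\|\hat M-F_1F_1^\top\|\le C\xi$. This difference has rank at most $2k$, so also $\|\hat F\hat F^\top-F_1F_1^\top\|_F\le C\xi$. By Lemma A.1, the truncation is inactive and $\operatorname{err}_V(W)\le C(\xi+d^{-1/2})$. On the bad event, the truncation gives $\operatorname{err}_V(W)\le C$. ∎

### A.8 Proof of Corollary 3.7

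**Part (a).** Write $\|z\|_*=\big\||z|_s\big\|_q$. Lemma 2 of Li et al. (2025) states that, for random vectors $z$ and $z'$,
$$\|z+z'\|_*^2\le\|z\|_*^2+2\|z\|_*^{2-q}\,\mathbb E\big[|z|_s^{q-s}\langle z^{\odot(s-1)},z'\rangle\big]+(\max\{q,s\}-1)\|z'\|_*^2.$$

Let $R$ be a nearest orthogonal matrix to $W^\top V$, and put $a_t=\|\theta_t-\theta^*(R)\|_*$. Let $\bar g_t$ be the mini-batch gradient computed with $Rf_{t,i}$ in place of $\hat f_{t,i}$. Its conditional mean is $\nabla\mathcal L(\theta_{t-1};R)$. Assumption 3.6 and Rosenthal's inequality give $\|\bar g_t\|_*\le C(a_{t-1}+m^{-1/2})$. Hence
$$\|\theta_{t-1}-\theta^*(R)-\eta_t\bar g_t\|_*^2\le(1-2\mu\eta_t+C\eta_t^2)a_{t-1}^2+C\eta_t^2/m.$$

By the bounds on $\operatorname{err}_V(W)$ above, the actual gradient differs from $\bar g_t$ by at most $Cd^{-1/2}$ in $\|\cdot\|_*$. For large $t_0$, Young's inequality yields
$$a_t^2\le(1-\mu\eta_t)a_{t-1}^2+C\eta_t^2/m+C\eta_t/d.$$
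Multiply by $(t+t_0)(t+t_0-1)$ and telescope. This gives $a_t^2\le C(t^{-2}+(mt)^{-1}+d^{-1})$.

**Part (b).** In model (4), let the label be $y=\operatorname{sign}(g)\in\{\pm1\}^k$. It is a function of $f$ with finitely many values, so it can be coded as a scalar response. For $\theta=(\Theta,\theta')\in\mathbb R^{k\times k}\times\mathbb R$, take
$$l(\theta;f,y)=\tfrac12\|\Theta-fy^\top\|_F^2+\tfrac12(\theta'-|f|)^2.$$
When $\|P-I\|\le1/2$, Assumption 3.6 holds with $\mu=1$, $\theta_0=0$ and $K'$ independent of $d$. Given $\Gamma$ and the warm-up, the iterates are weighted averages of independent terms, and they converge in probability to
$$\theta_\infty=\big(\sqrt{2/\pi}\,W^\top\Gamma,\ \mathbb E|\hat f|\big).$$
The targets are $\theta^*(R)=(\sqrt{2/\pi}\,RP,\ \mathbb E|Pg|)$. These expectations are over a new sample.

Suppose $\|P-I\|_F\le c_2$ and $|\theta_\infty-\theta^*(R)|_s\le c_2$ for some $R$. The first component gives $\|W^\top\Gamma-R\|_F\le Cc_2$. The second then gives
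$$\mathbb E\big(|g|^2+\langle g,e_1\rangle^2\|W\|^2/d\big)^{1/2}\le\mathbb E\big|Rg+\sqrt{v/d}\,W^\top\zeta\big|\le\mathbb E|g|+Cc_2.$$
The left side is strictly increasing in $\|W\|^2/d$ and equals $\mathbb E|g|$ at zero. For a small constant $c_2$, we conclude that $\operatorname{err}_\Gamma(W)<c_1$.

Therefore, by (12) and (13), with probability at least $cd^{-q\gamma}$ we have both $\|P-I\|_F\le c_2$ and $\min_R|\theta_\infty-\theta^*(R)|_s>c_2$. Here $\gamma=\kappa/(2q)$ if $\max\{k,r\}\ge4$, and $\gamma=r/(4q)$ otherwise. In both cases $\gamma<1/2$. The same probability bound holds conditionally on some admissible $\Gamma$, and Fatou's lemma for that model completes the proof. ∎
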